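# BNAP: Block-wise Non-Ancestor Pruning for Targeted Causal Discovery With Latent Confounders and Selection Bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal questions often concern a few target variables, and then the relevant part of the causal graph lies upstream of them. The SNAP algorithm of Schubert, Claassen and Magliacane learns the equivalence class over the possible ancestors of the targets. It assumes causal sufficiency and uses $\mathcal O(n^{d_{\max}+2})$ conditional independence tests on $n$ variables with maximum degree $d_{\max}\ge2$. We drop causal sufficiency and make the exponential cost local. Under arbitrary latent confounding, our algorithm returns the possible ancestors and the complete partial ancestral graph over them with $\mathcal O(n^4+nw^22^w)$ tests. Here $w$ is the size of the largest family (a district together with its parents) that contains a possible ancestor. The rest of the graph is unrestricted, and $w$ need not be known. Under selection bias the same bound holds once $w$ also covers the Markov blankets of the possible ancestors that have no invariant arrowhead. Lower bounds show that both exponential dependences are optimal.

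## 1 INTRODUCTION

Constraint-based causal discovery infers causal structure from conditional independence (CI) tests (Spirtes et al., 2000). The number of tests can be exponential, even if the dense part of the graph has nothing to do with the question being asked. Schubert et al. (2025) therefore fix a set of targets $\mathbf T$ and discard variables that are shown not to be ancestors of $\mathbf T$. Their main theorem says that the resulting algorithm, SNAP($\infty$), returns the possible ancestors of $\mathbf T$ and the completed partially directed acyclic graph (CPDAG) over them.

That theorem has two limitations. First, it excludes latent confounders and selection bias, an extension its authors leave open. Second, its test bound $\mathcal O(n^{d_{\max}+2})$ is the bound for learning the whole graph and does not depend on the targets.

We address both with Block-wise Non-Ancestor Pruning (BNAP). BNAP first spends polynomially many tests to cover the graph by *blocks*. It then searches blocks exhaustively, smallest first, and skips those whose members have all been pruned. Our contributions are:

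- We prove that the equivalence class over the possible ancestors can be recovered from the separations around these nodes, under latent confounding and selection bias (Lemma 3.2).
- We prove that BNAP is sound and complete in this setting (Theorem 1). Its number of tests is exponential only in a parameter of the possible ancestors, and has a fixed polynomial dependence on $n$ (Theorem 2).
- We prove lower bounds that match the exponential terms, and show that tests of high order cannot be avoided (Theorem 3).

## 2 PRELIMINARIES

We use the ancestral graphs of Richardson and Spirtes (2002). Edges are directed ($\to$), bidirected ($\leftrightarrow$) or undirected ($-$), and $*$ stands for any mark. A node $X$ is *anterior* to $Y$, written $X\in Ant(Y)$, if some path from $X$ to $Y$ consists of undirected edges and edges directed towards $Y$. Ancestors $An(Y)$ are defined with directed edges only. Both sets contain $Y$, and both extend to sets by union. A graph is *ancestral* if $X*\!\!\to Y$ implies $Y\notin Ant(X)$ and no arrowhead meets an undirected edge.

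An interior node of a path is a *collider* if both of its edges on the path have an arrowhead at it. A path is *m-connecting* given $\mathbf Z$ if its colliders are in $An(\mathbf Z)$ and its other nodes are outside $\mathbf Z$. The set $\mathbf Z$ *separates* $X$ and $Y$ if no such path joins them. A *maximal ancestral graph* (MAG) is an ancestral graph in which every non-adjacent pair has a separating set.

The observed distribution is assumed Markov and faithful to a MAG $M$ on $\mathbf V$, with $|\mathbf V|=n$. Thus a CI test $X\perp Y\mid\mathbf Z$, whose *order* is $|\mathbf Z|$, reports separation in $M$. Let $\mathbf U$ be the set of endpoints of undirected edges of $M$. If selection bias is excluded, then $\mathbf U=\emptyset$. An algorithm is told whether selection bias is excluded, and nothing else about $M$.

Two MAGs are *equivalent* if they have the same separations. The *partial ancestral graph* (PAG) $P$ has the skeleton of $M$, the marks shared by all MAGs equivalent to $M$, and circles elsewhere. It is computed by the rules R0–R10 of Zhang (2008), recalled in App. A. We write $P|_{\mathbf W}$ for an induced subgraph.

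**Definition 2.1.** A node $X$ is a *possible ancestor* of a nonempty set $\mathbf T$ if $P$ has a path from $X$ to $\mathbf T$ with no arrowhead pointing back towards $X$. We write $\mathbf A=PossAn(\mathbf T)$ for the set of these nodes.

Thus $\mathbf A$ contains its ancestors in $M$, and every edge of $P$ between $\mathbf A$ and $\mathbf V\setminus\mathbf A$ has an arrowhead at its outer end.

**Definition 2.2.** A *district* is a connected component of the graph of bidirected edges, possibly a single node. The *family* $Fam(X)$ is the district of $X$ together with the parents of its members. The *blanket* $MB^+(X)$ consists of $X$ and all $Y$ with $X\not\perp Y\mid\mathbf V\setminus\{X,Y\}$.

In a directed acyclic graph (DAG), a family is a node together with its parents.

## 3 BLOCK-WISE NON-ANCESTOR PRUNING

Our task is to compute $\mathbf A$ and $P|_{\mathbf A}$. We measure its difficulty as follows.

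**Definition 3.1.** The *width* $w$ is the size of the largest family of $M$ that meets $\mathbf A$, and $w_{\max}$ is the size of the largest family of $M$. Let $b$ be the largest value of $|MB^+(A)|$ over the nodes $A\in\mathbf A$ at which $P$ has no arrowhead, with $b=0$ if there are none. Set $\kappa=w$ if selection bias is excluded, and $\kappa=\max(w,b)$ otherwise.

SNAP rests on the fact that the CPDAG of the marginal over $\mathbf A$ is the restriction of the full CPDAG. The analogue for PAGs is false.

**Example 3.1.** Let $M$ be $X\to T\leftrightarrow Y\leftarrow Z$, with target $T$. Then $\mathbf A=\{X,T\}$ and $P$ contains $X\circ\!\!\to T$. The marginal over $\mathbf A$ gives only $X\circ\!\!-\!\!\circ T$.

Some non-ancestors must therefore be examined. We first determine which separations are needed, and then show how to find them without knowing $\mathbf A$. All proofs are in App. B.

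### 3.1 Families of Possible Ancestors Suffice

We maintain a graph $\hat G$ whose skeleton contains that of $M$, and store one separating set $sepset(X,Y)$ for each missing edge. To *search* a set $\mathbf F$ is to test each edge $X-Y$ of $\hat G$ inside $\mathbf F$ against all subsets of $\mathbf F\setminus\{X,Y\}$, deleting the edge if one of them separates.

**Definition 3.2.** A node $A$ is *exhausted* if the following hold.

- **(E1)** Every family of $M$ that contains $A$ lies inside a searched set.
- **(E2)** A pair $X,Y$ that is non-adjacent in $M$ is non-adjacent in $\hat G$ whenever $X=A$, or both $A*\!\!\to X$ and $A*\!\!\to Y$ are in $M$.

Away from exhausted nodes, $\hat G$ may have false edges. We need orientation rules that tolerate them. Say that $V\notin\mathbf Z\cup\{X,Y\}$ *breaks* the triple $(X,Y,\mathbf Z)$ if
$$X\perp Y\mid\mathbf Z\qquad\text{and}\qquad X\not\perp Y\mid\mathbf Z\cup\{V\}.$$
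The triple is then a *certificate* for each ordered pair $(B,V)$ with $B\in\mathbf Z\cup\{X,Y\}$. A pair keeps the first certificate found for it, and is then *marked*. The rules are:

- **O1.** Suppose $X,Y,B,V$ lie in one searched set, where $B\in\{X,Y\}$ is allowed, and $X,Y$ are non-adjacent in $\hat G$. Put $\mathbf Z=(sepset(X,Y)\cup\{B\})\setminus\{X,Y\}$ and test whether $(X,Y,\mathbf Z)$ is a certificate for $(B,V)$.
- **O2.** Suppose $B,C,V$ lie in one searched set and $(B,C)$ has a certificate. Test whether it is also a certificate for $(B,V)$.
- **O3.** Suppose $B$ is exhausted, $(Z,B)$ is marked, $Z$ and $V$ are non-adjacent neighbors of $B$ in $\hat G$, and $B\in sepset(Z,V)$. Mark $(B,V)$.

An edge of $\hat G$ between $B$ and $V$ has an arrowhead at $V$ if $(B,V)$ is marked, and a circle otherwise.

**Lemma 3.1.** If $(B,V)$ is marked, then in every MAG equivalent to $M$ we have $V\notin Ant(B)$, and some edge has an arrowhead at $V$.

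Tails are added without further tests. The procedure $\mathrm{Finish}(\hat G,\hat{\mathbf A})$ keeps the edges that meet $\hat{\mathbf A}$ and applies R1 and R4, as long as possible, to orient edges inside $\hat{\mathbf A}$. It then restricts the graph to $\hat{\mathbf A}$ and applies R5–R10.

**Lemma 3.2.** Suppose every node of $\mathbf A$ is exhausted, and O1, O2, and O3 at nodes $B\in\mathbf A$, have been applied until nothing changes. Then the edges of $\hat G$ that meet $\mathbf A$, and the arrowheads on them, are exactly those of $P$. Moreover, $\mathrm{Finish}(\hat G,\mathbf A)=P|_{\mathbf A}$.

### 3.2 The BNAP Framework

Lemma 3.2 asks us to search families, but these are unknown. Algorithm 1 covers them without deciding which pairs are adjacent. It eliminates one node at a time and maintains the graph $H_i$ of pairs that are dependent given all other remaining nodes.

Let $N_i[X]$ be the closed neighborhood of $X$ in $H_i$. We call $X$ *good* if $N_i[X]$ is a clique of $H_i$ and any two of its nodes are dependent given the other nodes of $N_i[X]$. Test results are cached throughout.

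**Algorithm 1: Blocks**

1. Set $\mathbf W_1=\mathbf V$. Join $X$ and $Y$ in $H_1$ if $X\not\perp Y\mid\mathbf V\setminus\{X,Y\}$.
2. For $i=1,2,\dots$:
   - (a) Scan $\mathbf W_i$ by increasing degree in $H_i$, and let $X_i$ be the first good node. If there is none, go to step 3.
   - (b) Set $\mathbf F_i=N_i[X_i]$ and $\mathbf W_{i+1}=\mathbf W_i\setminus\{X_i\}$.
   - (c) Obtain $H_{i+1}$ by deleting $X_i$, and then each edge $X-Y$ inside $\mathbf F_i$ with $X\perp Y\mid\mathbf W_{i+1}\setminus\{X,Y\}$.
3. Return the *blocks* $\mathbf F_i$ and the graph $\hat G$ that joins all pairs not found independent in steps 1 and 2(c). Store the separating sets found in those steps.

An elimination may marginalize a common cause, which can make non-adjacent nodes inseparable. The next lemma shows that the separations we need can still be recovered inside the blocks.

**Lemma 3.3.** Algorithm 1 has the following properties.

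1. It uses $\mathcal O(n^4)$ tests, and $\mathcal O(n^2+nw_{\max}^3)$ tests if $\mathbf U=\emptyset$.
2. Every block that meets $\mathbf A$ has at most $\kappa$ nodes.
3. A node $A\notin\mathbf U$ is exhausted once all blocks containing it have been searched.
4. Any node $A$ is exhausted once $MB^+(A)$ has been searched.

The *agenda* of a node $A$ consists of the blocks that contain $A$. If selection bias is allowed, it also contains $MB^+(A)=N_1[A]$, for as long as no pair $(B,A)$ is marked.

**Algorithm 2: BNAP**

1. Run Algorithm 1 and set $\hat{\mathbf A}=\mathbf V$.
2. While some node of $\hat{\mathbf A}$ has an unsearched set on its agenda:
   - (a) Search a smallest such set, taken over all nodes of $\hat{\mathbf A}$.
   - (b) Apply O1–O3 until nothing changes. Use O3 at a node $B$ once all blocks containing $B$ have been searched.
   - (c) Let $\hat{\mathbf A}$ be the set of nodes that have a path to $\mathbf T$ in $\hat G$ with no arrowhead pointing back.
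3. Return $\hat{\mathbf A}$ and $\mathrm{Finish}(\hat G,\hat{\mathbf A})$.

**Theorem 1.** For every MAG $M$ and all targets $\mathbf T$, BNAP with oracle tests satisfies $PossAn(\mathbf T)\subseteq\hat{\mathbf A}$ at every step. It returns $PossAn(\mathbf T)$ and $P|_{PossAn(\mathbf T)}$.

### 3.3 Complexity Analysis

**Theorem 2.** BNAP uses
$$\mathcal O\big(n^4+n\kappa^22^{\kappa}\big)$$
CI tests. If selection bias is excluded, it uses $\mathcal O(n^2+nw_{\max}^3+nw^22^w)$ tests.

In the setting of Schubert et al. (2025) this gives the same output as SNAP($\infty$) with a smaller bound, although BNAP is not told that confounders are absent.

**Corollary 1.** Let $M$ be a DAG with CPDAG $G$, and run BNAP with selection bias excluded. Replacing circles by tails in its output gives $G|_{PossAn_G(\mathbf T)}$. The number of tests is $\mathcal O(n^2+nd_{\max}^3+nd^22^d)$, where $d$ is the largest in-degree among the possible ancestors and their children.

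**Example 3.2.** Take a complete DAG on $Z_1,\dots,Z_N$ and add the edges $Z_1\to C\leftarrow T$ and $T\to L_i$ for $i\le N$. For the target $T$ we have $\mathbf A=\{T,L_1,\dots,L_N\}$ and $w=3$. With selection bias excluded, BNAP uses $\mathcal O(n^4)$ tests. SNAP($\infty$) tests the edge $T-L_1$ against all $2^{N-1}$ sets of other leaves. The largest family, the largest undirected clique of the CPDAG and the blanket of $T$ all have size at least $N$, so the bounds discussed in Section 4 are exponential too.

We next show that the exponential terms are necessary. An algorithm is *correct* on a class of MAGs if it returns $\mathbf A$ and $P|_{\mathbf A}$ on every member.

**Theorem 3.** In each statement there is a single target and algorithms are deterministic.

1. For all $5\le w\le n$ there is a DAG of width $w$, with $|\mathbf A|=2$, on which every algorithm correct on MAGs without undirected edges makes at least $(n-w+1)2^{w-4}$ tests.
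2. For every even $n\ge6$ there is a DAG with $w=3$ and $|\mathbf A|=2$ on which every such algorithm makes a test of order at least $n/2-2$.
3. For every $n\ge3$ there is a DAG with $w=3$ and $b=n$ on which every algorithm correct on all MAGs makes at least $2^{b-2}$ tests.

By part 1, the term $nw^22^w$ is optimal up to a factor $\mathcal O(w^2)$ for $w\le n/2$. Taking $n=w$ in its construction gives both possible ancestors degree 3. So once confounding is allowed, bounding the number and the degrees of the possible ancestors does not give a polynomial algorithm. Part 2 accounts for the large conditioning sets in Algorithm 1. Part 3 shows that $b$ cannot be dropped under selection bias.

## 4 RELATED WORK

The task, and the idea of pruning definite non-ancestors, are due to Schubert et al. (2025). Later work finds optimal adjustment sets locally (Schubert et al., 2026a) and adds background knowledge (Schubert et al., 2026b), still under causal sufficiency. In that setting, Franquesa Monés et al. (2026) learn the whole CPDAG with $n^{\mathcal O(s)}$ tests, where $s$ is the size of its largest undirected clique. Their parameter and ours are incomparable. The DAG in Theorem 3(1) has $s=2$, so their bound does not extend to algorithms that allow confounding.

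Among global methods for MAGs, FCI+ is polynomial for bounded maximum degree (Claassen et al., 2013). It can be preferable to BNAP when a long chain of bidirected edges touches $\mathbf A$.

The closest global method is L-MARVEL (Akbari et al., 2021), which extends MARVEL (Mokhtarian et al., 2021). Without selection bias it uses $\mathcal O(n^2+nw_{\max}^22^{w_{\max}})$ tests. Our bound is never larger in order, and replaces $w_{\max}$ by $w$ in the exponent. From these methods we take elimination in order of blanket size and the update in step 2(c). They eliminate only *removable* nodes, whose marginalization adds no edge, and recognize them by an exponential search. Our condition takes quadratically many tests to check, so the exponential search can be postponed and then skipped. We also cover chordless cycles of undirected edges, on which no node is removable.

Local methods with latent variables move from blanket to blanket until the edges at a target are oriented (Xie et al., 2024). Li et al. (2026a) allow selection bias, and Li et al. (2026b) allow cycles. The latter visit only nodes that are still potentially anterior to the target, as in our step 2(c) of Algorithm 2. These methods learn the structure of each visited blanket, so their worst-case cost is exponential in the largest one. A visited node need not be a possible ancestor, and a blanket can have size $n$ when $w=2$.

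Several ingredients of our proofs are known. Total conditioning and the search for separating sets inside blankets come from Pellet and Elisseeff (2008). Claassen and Heskes (2011) infer non-ancestry from broken independences and trace invariant arrowheads to two kinds of independence pattern. Lemma B.2 is a graphical form of their dichotomy, which Lemma B.3 then localizes. Shiragur et al. (2024) use, for DAGs, that breaking passes to descendants. Lower bounds based on a single hidden independence appear in Mokhtarian et al. (2021) and Zhang et al. (2024).

## 5 CONCLUSIONS

The possible ancestors of a set of targets, and the PAG over them, can be learned under latent confounding and selection bias. Structure away from these nodes costs only polynomially many tests. Our results concern oracle tests, and we have not evaluated BNAP on finite samples. The best polynomial term and the remaining factor $w^2$ are left open.

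# Supplementary Materials

## A ORIENTATION RULES

A path $\langle\theta,\dots,\alpha,\beta,\gamma\rangle$ with at least three edges is *discriminating* if $\theta$ and $\gamma$ are non-adjacent and each node strictly between $\theta$ and $\beta$ is a collider on the path and a parent of $\gamma$. A path is *uncovered* if nodes two steps apart on it are non-adjacent. It is *potentially directed* (p.d.) if no edge has an arrowhead at its earlier end or a tail at its later end.

The rules start from the skeleton of $M$ with all marks circles.

- **R0.** Orient all unshielded colliders of $M$.
- **R1.** If $\alpha*\!\!\to\beta\circ\!\!-\!\!*\gamma$ with $\alpha,\gamma$ non-adjacent, orient $\beta\to\gamma$.
- **R2.** If $\alpha\to\beta*\!\!\to\gamma$ or $\alpha*\!\!\to\beta\to\gamma$, and $\alpha*\!\!-\!\!\circ\gamma$, orient $\alpha*\!\!\to\gamma$.
- **R3.** If $\alpha*\!\!\to\beta\leftarrow\!\!*\gamma$, $\alpha*\!\!-\!\!\circ\theta\circ\!\!-\!\!*\gamma$ and $\theta*\!\!-\!\!\circ\beta$, with $\alpha,\gamma$ non-adjacent, orient $\theta*\!\!\to\beta$.
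- **R4.** If $\langle\theta,\dots,\alpha,\beta,\gamma\rangle$ is discriminating and $\beta\circ\!\!-\!\!*\gamma$, orient $\beta\to\gamma$ if $\beta\in sepset(\theta,\gamma)$, and $\alpha\leftrightarrow\beta\leftrightarrow\gamma$ otherwise.
- **R5.** If $\alpha\circ\!\!-\!\!\circ\beta$ and $\langle\alpha,\gamma,\dots,\theta,\beta\rangle$ is an uncovered path of $\circ\!\!-\!\!\circ$ edges, with $\alpha,\theta$ non-adjacent and $\beta,\gamma$ non-adjacent, make all these edges undirected.
- **R6.** If $\alpha-\beta\circ\!\!-\!\!*\gamma$, turn the circle at $\beta$ into a tail.
- **R7.** If $\alpha-\!\!\circ\,\beta\circ\!\!-\!\!*\gamma$ with $\alpha,\gamma$ non-adjacent, orient $\beta-\!\!*\gamma$.
- **R8–R10.** Orient $\alpha\circ\!\!\to\gamma$ as $\alpha\to\gamma$ in each of three cases.
  - (R8) $\alpha\to\beta\to\gamma$ or $\alpha-\!\!\circ\,\beta\to\gamma$.
  - (R9) There is an uncovered p.d. path $\langle\alpha,\beta,\dots,\gamma\rangle$ with $\beta,\gamma$ distinct and non-adjacent.
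  - (R10) $\beta\to\gamma\leftarrow\theta$, and there are uncovered p.d. paths from $\alpha$ to $\beta$ and to $\theta$ whose second nodes are distinct and non-adjacent.

Let $P_1$ be the result of applying R0 and then closing under R1–R4. Zhang (2008) proves that all rules are sound and that closing $P_1$ under R5–R10 gives $P$. Since R5–R10 add only tails, $P_1$ has all arrowheads of $P$.

## B PROOFS

Besides MAGs we use acyclic directed mixed graphs (ADMGs). These have directed and bidirected edges and no directed cycle, and a pair may carry one edge of each kind. In an ADMG, $Ant=An$.

A *collider path* is a path whose interior nodes are all colliders; a single edge counts. The *augmented graph* $G^a$ joins two nodes if a collider path of $G$ joins them. In both classes of graphs, $\mathbf Z$ separates $X$ and $Y$ if and only if it separates them in the undirected graph $(G|_{Ant(\mathbf Z\cup\{X,Y\})})^a$ (Richardson and Spirtes, 2002, Thm. 3.18; Richardson, 2003, Thm. 1). We call this the *augmentation criterion*.

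**Lemma B.1.** Let $G$ be a MAG or an ADMG.

- (a) If $\mathbf Z$ separates $X,Y$ and $V\in Ant(\mathbf Z\cup\{X,Y\})\setminus\{X,Y\}$, then $\mathbf Z\cup\{V\}$ separates them.
- (b) Suppose a superset of $\mathbf S$ separates $X,Y$. Let $\mathbf D_X$ be the set of neighbors of $X$ in $(G|_{Ant(\mathbf S\cup\{X,Y\})})^a$. Then $\mathbf D_X\cup\mathbf S$ separates $X,Y$. If $X\notin An(\mathbf S\cup\{Y\})$ and $X$ is on no undirected edge, then $\mathbf D_X\subseteq Fam(X)$.
- (c) If $V$ breaks $(X,Y,\mathbf Z)$ and $V\to V'$, then $V'$ breaks it too.
- (d) Two nodes of a family are joined by a collider path whose interior lies in its district. In an ADMG, the ends of any collider path share a family.

*Proof.* (a) Adding $V$ does not change the augmented graph in the criterion.

(b) If $X$ and $Y$ were adjacent in this augmented graph, they would be adjacent in the one for every superset of $\mathbf S$. So $Y\notin\mathbf D_X$, and the criterion shows that $\mathbf D_X\cup\mathbf S$ separates. Under the extra hypothesis, all edges at $X$ in the subgraph point into $X$. A collider path from $X$ then stays in the district of $X$, except that it may end at a parent of the district.

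(c) By (a), $V\notin Ant(\mathbf Z\cup\{X,Y\})$. Hence $V'\notin Ant(\mathbf Z\cup\{X,Y,V\})$. A path that m-connects $X$ and $Y$ given $\mathbf Z\cup\{V\}$ lies in the latter set, because each of its nodes is anterior to a collider or an endpoint. So it avoids $V'$. Its colliders are in $An(\mathbf Z\cup\{V'\})$, so it is m-connecting given $\mathbf Z\cup\{V'\}$.

(d) Replace each of the two nodes that is outside the district by a child inside it, and join the results by a bidirected path. Conversely, the interior of a collider path lies in one district, and its ends are members or parents of that district. A single edge lies in the family of an end that has an arrowhead. ∎

### B.1 Proof for Lemma 3.1

Work in any MAG equivalent to $M$, and use induction on the time of marking.

If $(X,Y,\mathbf Z)$ is a certificate for $(B,V)$, then $V\notin Ant(B)$ by Lemma B.1(a). Some path is m-connecting given $\mathbf Z\cup\{V\}$ but not given $\mathbf Z$. One of its colliders is an ancestor of $V$, so $V$ has an arrowhead.

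If O3 marks $(B,V)$, both edges at $B$ are true edges by (E2). By induction $Z*\!\!\to B$. Since $B\in sepset(Z,V)$, the node $B$ is not a collider on $\langle Z,B,V\rangle$. It has an arrowhead, so it is on no undirected edge. Hence $B\to V$. ∎

### B.2 Proof for Lemma 3.2

We first describe the arrowheads of $P$ in terms of $M$. A *pattern* is a collider path $\langle X,Q_1,\dots,Q_r,H,Y\rangle$ of $M$, with $r\ge0$, such that $X,Y$ are non-adjacent and $Q_j\to Y$ for all $j$. We call $H$ its *center*.

If $H\in Ant(\mathbf Z\cup\{X,Y\})$, then the whole path lies in that set, and $\mathbf Z$ does not separate $X,Y$. Likewise, $H\in Ant(\{X,Y\})$ would leave no separating set at all, contrary to maximality. Thus
$$H\notin Ant(\{X,Y\}),\quad\text{and no set containing $H$ separates $X$ and $Y$.}\tag{1}$$

An ordered pair $(B,V)$ of adjacent nodes is *witnessed* if some pattern has $B\in Ant(\{X,Y\})$ and $H\in An(V)$. By (1), this forces $V\notin Ant(B)$, so $B*\!\!\to V$.

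Let $\mathcal D$ be the smallest set of pairs that contains all witnessed pairs and is closed under the step
$$(Z,B)\in\mathcal D,\quad B\to V\text{ in }M,\quad Z,V\text{ distinct and non-adjacent}\quad\Longrightarrow\quad(B,V)\in\mathcal D.\tag{2}$$
Every $(B,V)\in\mathcal D$ satisfies $B*\!\!\to V$ in $M$.

**Lemma B.2.** If $P$ contains $B*\!\!\to V$, then $(B,V)\in\mathcal D$.

*Proof.* We first show that
$$(B,C)\in\mathcal D,\quad C\to V\text{ in }M,\quad B,V\text{ adjacent}\quad\Longrightarrow\quad(B,V)\in\mathcal D.\tag{3}$$
A pattern that witnesses $(B,C)$ also witnesses $(B,V)$. If $(B,C)$ is not witnessed, then $B\to C$ and there is $(Z,B)\in\mathcal D$ with $Z,C$ distinct and non-adjacent. Then $Z\ne V$, and $B\to C\to V$ forces $B\to V$.

If $Z,V$ are non-adjacent, (2) applies. Otherwise their edge has an arrowhead at $V$, since a tail would give $B\in Ant(Z)$, contrary to $Z*\!\!\to B$. Then $\langle Z,V,C\rangle$ is a pattern, and it witnesses $(B,V)$ because $B\in Ant(C)$. This proves (3).

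Now use induction along the construction of $P_1$. By soundness, all arrowheads and tails in the premise of a rule are marks of $M$.

- *R0.* An unshielded collider is a pattern that witnesses both of its arrowheads.
- *R1.* This is (2).
- *R2.* If $\alpha*\!\!\to\beta\to\gamma$, use (3). If $\alpha\to\beta*\!\!\to\gamma$, then $(\alpha,\beta)$ and $(\beta,\gamma)$ are in $\mathcal D$. A pattern that witnesses $(\beta,\gamma)$ also witnesses $(\alpha,\gamma)$. If there is none, then $\beta\to\gamma$ in $M$, and (3) applies.
- *R3.* The triple $\langle\alpha,\theta,\gamma\rangle$ was not oriented by R0, so $\theta\in Ant(\{\alpha,\gamma\})$. Hence $\langle\alpha,\beta,\gamma\rangle$ witnesses $(\theta,\beta)$.
- *R4.* The premise contains $\beta*\!\!\to\alpha\to\gamma$, so $(\beta,\gamma)\in\mathcal D$ by (3). If the rule makes $\beta$ a collider, the discriminating path is a pattern with center $\beta$. It witnesses $(\alpha,\beta)$ and $(\gamma,\beta)$. ∎

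A witnessing pattern may be far from $B$. The next lemma brings it next to $B$.

**Lemma B.3.** If $(B,V)$ is witnessed, then $M$ has a directed path $V_0\to\dots\to V_t=V$, with $t\ge0$, and a pattern $\langle X,Q_1,\dots,Q_r,V_0,Y\rangle$ such that:

1. $B*\!\!\to V_j$ for all $j$;
2. $B\in Ant(\{X,Y\})$;
3. if $r=0$, then $B\in\{X,Y\}$ or $B$ is adjacent to both $X$ and $Y$.

*Proof.* Take a witnessing pattern and a directed path from its center $V_0$ to $V_t=V$. By (1), no $V_j$ is in $Ant(B)$. So $V_j\ne B$, and any edge between $B$ and $V_j$ has an arrowhead at $V_j$.

If some $V_j$ is not adjacent to $B$, take the largest such $j$. Then $j<t$. Use the pattern $\langle B,V_{j+1},V_j\rangle$ and the path from $V_{j+1}$.

Otherwise properties 1 and 2 hold. If property 3 fails, then $r=0$ and one end, say $X$, is distinct from $B$ and not adjacent to it. Use the pattern $\langle B,V_0,X\rangle$ instead. ∎

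*Proof of Lemma 3.2.*

**Adjacencies.** By (E2), the edges of $\hat G$ that meet $\mathbf A$ are those of $M$. Moreover:

> (K) A non-adjacent pair of $M$ that has an endpoint or a common neighbor in $\mathbf A$ is non-adjacent in $\hat G$.

Indeed, if neither endpoint is in $\mathbf A$, the edges from the common neighbor have arrowheads at both endpoints, and (E2) applies again.

**Arrowheads.** By Lemma 3.1, the arrowheads of $\hat G$ on true edges are in $P$. By Lemma B.2, it remains to show that every $(B,V)\in\mathcal D$ with $B\in\mathbf A$ or $V\in\mathbf A$ is marked. We use induction on the construction of $\mathcal D$.

Suppose $(B,V)$ is witnessed, and take the path and pattern of Lemma B.3. Each $Fam(V_j)$ contains $B$ and $V_j$. If $V\in\mathbf A$, then also $V_j\in\mathbf A$. So $Fam(V_j)$ meets $\mathbf A$ in either case, and by (E1) it lies in a searched set. The pattern lies in $Fam(V_0)$.

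We claim that $X,Y$ are non-adjacent in $\hat G$.

- Let $r=0$. If $V\in\mathbf A$, then $V_0\in\mathbf A$ is a common neighbor of $X$ and $Y$. If $B\in\mathbf A$, then $B$ is an endpoint or a common neighbor. In both cases (K) applies.
- Let $r\ge1$. The edges $Q_r\to Y$ and $Q_r\leftrightarrow V_0$ exclude $Y\to V_0$. Hence $Y\leftrightarrow V_0$ and $Fam(Y)=Fam(V_0)$. The edges $X*\!\!\to Q_1\to Y$ exclude $Y\in An(X)$. By Lemma B.1(b), with $\mathbf S=\emptyset$, a subset of $Fam(V_0)$ separates $X$ and $Y$. So no edge between them survives the search.

By Lemma B.1(a), the set $\mathbf Z=(sepset(X,Y)\cup\{B\})\setminus\{X,Y\}$ separates $X$ and $Y$. By (1), $V_0\notin\mathbf Z$ and $V_0$ breaks $(X,Y,\mathbf Z)$. Hence O1 ensures that $(B,V_0)$ has a certificate.

Whichever certificate $(B,V_j)$ has, $V_{j+1}$ breaks it by Lemma B.1(c). The nodes $B,V_j,V_{j+1}$ lie in $Fam(V_{j+1})$, so O2 ensures that $(B,V_{j+1})$ has a certificate. Thus $(B,V)$ is marked.

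Now suppose $(B,V)$ arises from $(Z,B)$ by (2). Since $B\to V$, we have $B\in\mathbf A$ in either case. By induction $(Z,B)$ is marked. By (K), $Z$ and $V$ are non-adjacent in $\hat G$. Their separating set contains the non-collider $B$, so O3 marks $(B,V)$.

**Tails from R1 and R4.** Consider an instance of either rule that orients $\beta\to\gamma$ with $\beta,\gamma\in\mathbf A$. The interior nodes of a discriminating path are $\beta$ and parents of $\gamma$, so they lie in $\mathbf A$. The premise therefore uses only arrowheads on edges meeting $\mathbf A$, tails on edges inside $\mathbf A$, and a non-adjacency with endpoint $\gamma$. By induction along the construction of $P_1$, the first phase of Finish produces every tail of $P_1|_{\mathbf A}$.

Conversely, whenever Finish applies R1 or R4, the arrowheads, tails and non-adjacency in the premise hold in $P_1$, by induction. As $P_1$ is closed under these rules, the mark at $\beta$ is not a circle in $P_1$. It is not an arrowhead either, since all of those are already present. So it is a tail, and by soundness the rule produces this tail and no new arrowhead. Thus the first phase, restricted to $\mathbf A$, yields $P_1|_{\mathbf A}$.

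**Tails from R5–R10.** During this phase the arrowheads are exactly those of $P$. By inspection of the rules, every node of an instance has a path with no backward arrowhead to an endpoint of each edge that the instance changes. So an instance that changes an edge inside $\mathbf A$ lies entirely in $\mathbf A$. Conversely, an instance in the induced subgraph is an instance in the full graph.

We may therefore close $P_1$ by first performing all instances inside $\mathbf A$. The remaining instances leave the edges inside $\mathbf A$ unchanged. Hence Finish returns $P|_{\mathbf A}$. ∎

### B.3 Proof for Lemma 3.3

Replace each undirected edge $X-Y$ of $M$ by $X\to S_{XY}\leftarrow Y$. Let $\mathbf S$ be the set of new nodes and $G_1$ the resulting ADMG. Then $An(\mathbf S)=\mathbf U\cup\mathbf S$. A set $\mathbf Z$ separates two nodes in $M$ if and only if $\mathbf Z\cup\mathbf S$ separates them in $G_1$ (Richardson and Spirtes, 2002, Thms. 4.18 and 6.4).

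Let $G_{i+1}$ be the latent projection of $G_i$ that removes $X_i$. That is, for each path $Y*\!\!\to X_i\to C$ or $Y\leftarrow X_i\to C$, add an edge between $Y$ and $C$ with the same end marks, and then delete $X_i$. Latent projection preserves ancestry and separation among the remaining nodes (Richardson et al., 2023).

In this subsection, a *family of $G_i$* means its intersection with $\mathbf W_i$, and $Fam_i(X)$ denotes the one for $X$.

**Lemma B.4.** The following hold at every stage $i$.

- (a) Two nodes are adjacent in $H_i$ if and only if they share a family of $G_i$.
- (b) Every family of $G_i$ lies in $\mathbf U$ or in a family of $M$.
- (c) If $\mathbf W_i\not\subseteq\mathbf U$, some $X\in\mathbf W_i\setminus\mathbf U$ is good and has $N_i[X]=Fam_i(X)$.
- (d) If $X$ is good, then $N_i[X]$ lies in $\mathbf U$ or is a family of $G_i$.

*Proof.* By the augmentation criterion and Lemma B.1(d), two nodes share a family of $G_i$ if and only if they are dependent given the rest of $\mathbf W_i$. This gives (a) for $i=1$, and (b) holds for $i=1$ by construction. Assume (a) and (b) at stage $i$. Then $N_i[X]$ is the union of the families that contain $X$. Fix a topological order of $G_i$ in which $An(\mathbf S)$ comes first.

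For (c), let $X$ be the last node. It lies in $\mathbf W_i\setminus\mathbf U$ and has no child, so $N_i[X]=Fam_i(X)$. This set is a clique of $H_i$. By Lemma B.1(d), any two of its nodes are dependent given the others. Hence $X$ is good.

For (d), write $\mathbf N=N_i[X]$ and suppose $\mathbf N\not\subseteq\mathbf U$. The last node $C$ of $\mathbf N$ is not in $An(\mathbf S)$. It lies in a family that contains $X$. If $C$ were not in the district of this family, it would have a child in that district. The child is not in $\mathbf S$, so it would be a later node of $\mathbf N$. Hence this family is $Fam_i(C)$, and $Fam_i(C)\subseteq\mathbf N$.

In the subgraph over $An(\mathbf N\cup\mathbf S)$ the node $C$ has no child. Its neighbors in the augmented graph thus lie in $Fam_i(C)\cup\mathbf S$. Any $Y\in\mathbf N\setminus Fam_i(C)$ would then satisfy $C\perp Y\mid\mathbf N\setminus\{C,Y\}$, contrary to goodness. So $\mathbf N=Fam_i(C)$.

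Now eliminate $X_i$. The edges added or deleted have arrowheads only at $X_i$, its children and its bidirected neighbors. These nodes lie in districts whose families contain $X_i$. All other districts and their families are unchanged. Every old or new edge into an affected district has both ends in $\mathbf F_i\cup\mathbf S$. Therefore the families of $G_{i+1}$ are those of $G_i$ that avoid $X_i$, together with some subsets of $\mathbf F_i$.

With (d), this gives (b) at stage $i+1$. It also shows that the relation of sharing a family can change only for pairs inside the clique $\mathbf F_i$. These pairs are retested, which gives (a) at stage $i+1$. ∎

By (c), every node outside $\mathbf U$ is eventually eliminated. By (b) and (d), every block lies in $\mathbf U$ or in a family of $M$. We now prove the four parts of Lemma 3.3.

**Part 1.** Let $m$ bound the size of every neighborhood examined in a scan. We can always take $m=n$. If $\mathbf U=\emptyset$, then (b), (c) and the order of the scan allow $m=w_{\max}$.

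Step 1 uses $\binom n2$ tests, and all updates together use at most $nm^2$. The tests that decide whether $X$ is good depend only on the set $N_i[X]$, and there are at most $m^2$ of them. This set changes only when $X\in\mathbf F_i$. So at most $n+nm$ neighborhoods are tested. The total is $\mathcal O(n^2+nm^3)$.

**Part 2.** Let a block contain $A\in\mathbf A$. If it lies in a family of $M$, its size is at most $w$. Otherwise $A\in\mathbf U$, so selection bias is allowed and $P$ has no arrowhead at $A$. The block is a clique of $H_1$, so it lies in $MB^+(A)$ and has size at most $b$.

**Part 3.** Let $A\notin\mathbf U$, and suppose all blocks containing $A$ have been searched.

For (E1), let $\mathbf F$ be a family of $M$ containing $A$, and let $X_i$ be its first eliminated member. The directed and bidirected edges of $M$ inside $\mathbf F$ are still in $G_i$. So $\mathbf F$ lies in a family of $G_i$, and $\mathbf F\subseteq\mathbf F_i$.

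For (E2), let $X,Y$ be a pair as in that condition. We may assume that they are adjacent in every $H_i$ that contains both, since otherwise Algorithm 1 has already separated them. We show that some block contains $A$, $X$, $Y$ and a separating set.

Let $i$ be the last stage at which $\mathbf W_i$ contains $A$, $X$, $Y$ and a set separating $X$ and $Y$. Stage 1 qualifies. As $A\notin\mathbf U$, some node $X_i$ is eliminated at stage $i$.

We have $X\notin\mathbf U$, because $X=A$ or $X$ has an arrowhead. Let $Z=Y$ if $X\in An(Y)$, and $Z=X$ otherwise. Then $Z$ is an ancestor neither of the other endpoint nor of $\mathbf S$. Apply Lemma B.1(b) in $G_i$ and drop the nodes of $\mathbf S$. This gives two sets $\mathbf D_X$ and $\mathbf D_Y$ that separate $X,Y$ in $M$, with
$$\mathbf D_X\subseteq N_i[X],\qquad\mathbf D_Y\subseteq N_i[Y],\qquad\mathbf D_Z\subseteq Fam_i(Z).$$
If $A\ne X$, then $A$ lies in both $Fam_i(X)$ and $Fam_i(Y)$. There are three cases.

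- *$X_i\in\{X,Y\}$.* Then $\mathbf F_i$ contains $X$, $Y$, $A$ and $\mathbf D_{X_i}$.
- *$X_i=A\notin\{X,Y\}$.* Then $\mathbf F_i$ contains $Fam_i(X)\cup Fam_i(Y)$, hence $A$, $X$, $Y$ and $\mathbf D_Z$.
- *$X_i\notin\{A,X,Y\}$.* By the choice of $i$, the node $X_i$ belongs to every separating subset of $\mathbf W_i$. So $X_i\in\mathbf D_X\cap\mathbf D_Y$, which gives $X,Y\in\mathbf F_i$. Also $X_i\in Fam_i(Z)$, which gives $\mathbf D_Z\subseteq Fam_i(Z)\subseteq\mathbf F_i$. Finally, $A=X$ or $A\in Fam_i(Z)$, so $A\in\mathbf F_i$.

In each case the edge $X-Y$ does not survive the search of $\mathbf F_i$.

**Part 4.** By Lemma B.1(d), every family of $M$ containing $A$ lies in $MB^+(A)$. This gives (E1).

For (E2), first let $X=A$. If $Y\notin MB^+(A)$, step 1 of Algorithm 1 separates the pair. Otherwise Lemma B.1(b), applied in $M$ with the empty set in place of $\mathbf S$, gives a separating set inside $MB^+(A)$.

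Now let $A*\!\!\to X$ and $A*\!\!\to Y$. Both endpoints lie in $MB^+(A)\setminus\mathbf U$, and one of them, $Z$, is not an ancestor of the other. Lemma B.1(b) gives a separating set inside $Fam(Z)$. This family contains $A$, so it lies in $MB^+(A)$. ∎

### B.4 Proof for Theorem 1

We first check, by induction on time, that O3 is applied only at exhausted nodes. When it is applied at $B$, some pair $(Z,B)$ is already marked. So $B\notin\mathbf U$ by Lemma 3.1. All blocks containing $B$ have been searched, so $B$ is exhausted by Lemma 3.3(3).

Lemma 3.1 therefore holds throughout the run. Every edge of $P$ is in $\hat G$ and carries only arrowheads of $P$. Hence $\mathbf A\subseteq\hat{\mathbf A}$ at every step.

Call a set *essential* if it is a block that meets $\mathbf A$, or the blanket of a node in $\mathbf A\cap\mathbf U$. There is at least one, because every node outside $\mathbf U$ lies in a block. By Lemma 3.1, no pair $(B,A)$ with $A\in\mathbf U$ is ever marked. So each essential set stays on the agenda of a node of $\mathbf A\subseteq\hat{\mathbf A}$. The loop has at most $2n$ iterations and cannot stop until all essential sets have been searched.

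From then on, every node of $\mathbf A$ is exhausted by Lemma 3.3(3) and (4), and O3 is enabled at all of them. So Lemma 3.2 applies after each execution of step 2(b). Every edge of $\hat G$ leaving $\mathbf A$ then has an arrowhead at its outer end. Step 2(c) gives $\hat{\mathbf A}=\mathbf A$, and Finish returns $P|_{\mathbf A}$. ∎

### B.5 Proof for Theorem 2

We claim that every searched set has at most $\kappa$ nodes. Essential sets have at most this size, by Lemma 3.3(2) and because $P$ has no arrowhead at a node of $\mathbf U$. While an essential set is unsearched it is eligible, so the set chosen in step 2(a) is no larger.

Once all essential sets have been searched, $\hat{\mathbf A}=\mathbf A$ and all arrowheads of $P$ at nodes of $\mathbf A$ are marked. The only eligible sets left are blankets of nodes of $\mathbf A$ with no arrowhead in $P$. These occur only if selection bias is allowed, and they have size at most $b$. This proves the claim.

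At most $2n$ sets are searched, each with at most $\binom\kappa2 2^{\kappa-2}$ tests. Stored separating sets and certificates never change. Over the whole run, O1 thus uses at most $2\kappa^4$ tests per searched set, and O2 at most $\kappa^3$. The loop uses $\mathcal O(n\kappa^22^\kappa)$ tests in total. Adding Lemma 3.3(1) gives both bounds. ∎

### B.6 Proof for Corollary 1

Every arrowhead of $P$ is shared by all DAGs equivalent to $M$. Conversely, $P$ has no bidirected or undirected edge, because $M$ has none. So R5–R7 never apply, and all edges of $P$ are $\to$, $\circ\!\!\to$ or $\circ\!\!-\!\!\circ$.

Zhang (2008, Thm. 2) shows that the $\circ\!\!-\!\!\circ$ edges form a chordal graph, and that the following gives an equivalent MAG: replace each $\circ\!\!\to$ by $\to$, and orient the chordal graph acyclically without unshielded colliders. Here the result is a DAG. Any node of a chordal graph can be made a source of such an orientation. Hence each circle of $P$ is a tail in some equivalent DAG.

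It follows that $G$ is $P$ with circles replaced by tails, and $PossAn_G(\mathbf T)=\mathbf A$. Finally, $w=d+1$ and $w_{\max}\le d_{\max}+1$. Apply Theorems 1 and 2. ∎

### B.7 Proof for Theorem 3

If two MAGs require different outputs, an algorithm correct on both must make a test on which they disagree. In each part the target is $T$.

**Part 1.** Let $\mathbf R$ be a set of $w-4\ge1$ nodes and put $\mathbf K=\{T,C,D\}\cup\mathbf R$. The DAG $M$ has the edge $T\to C$, edges from $\mathbf K\setminus\{D\}$ into $D$, and edges from all of $\mathbf K$ into each of $X_1,\dots,X_{n-w+1}$.

The edge $T\to C$ can be reversed within the equivalence class. All other edges at $T$ or $C$ lie in unshielded colliders with a node of $\mathbf R$. So $\mathbf A=\{T,C\}$, and the width is $w$.

For each $j$ and each $\mathbf Y\subseteq\mathbf R$, obtain $M_{j,\mathbf Y}$ from $M$ by three changes:

- delete $T\to X_j$;
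- make the edges from $\{C\}\cup\mathbf R$ to $D$ bidirected;
- make the edges from $\{C\}\cup(\mathbf R\setminus\mathbf Y)$ to $X_j$ bidirected.

No bidirected edge joins a node to one of its ancestors, so this graph is ancestral. We determine the separating sets $\mathbf Z$ of all non-adjacent pairs.

*Pairs inside $\{T,C\}\cup\mathbf R$.* If $\mathbf Z$ contains $D$ or some $X_l$, the path through the collider $D$ is m-connecting in both graphs. Otherwise the anterior set lies in $\{T,C\}\cup\mathbf R$, whose only edge is $T\to C$. The pair is then separated in both graphs.

*Pairs $X_l,X_{l'}$.* We may assume $l\ne j$, so all edges at $X_l$ come from its parents $\mathbf K$. In both graphs, any $\mathbf Z\supseteq\mathbf K$ separates. A node of $\mathbf K\setminus\mathbf Z$ that is adjacent to both endpoints gives an m-connecting path. The only remaining case is $\mathbf K\setminus\mathbf Z=\{T\}$ and $l'=j$ in $M_{j,\mathbf Y}$. There, $X_l\leftarrow T\to C\leftrightarrow X_j$ is m-connecting. So the two graphs agree on these pairs.

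*The pair $T,X_j$ in $M_{j,\mathbf Y}$.* The path $T\to D\to X_j$ forces $D\in\mathbf Z$. The path $T\to C\leftrightarrow X_j$ excludes $C$ and its children $X_l$ from $\mathbf Z$. The paths $T\to D\leftrightarrow R\to X_j$ force $\mathbf Y\subseteq\mathbf Z$. The paths $T\to D\leftrightarrow R\leftrightarrow X_j$ exclude $\mathbf R\setminus\mathbf Y$. The one remaining candidate is $\{D\}\cup\mathbf Y$. It does separate, since it is the neighborhood of $X_j$ in the relevant augmented graph.

Thus $M_{j,\mathbf Y}$ is a MAG, and it disagrees with $M$ only on the test $T\perp X_j\mid\{D\}\cup\mathbf Y$. Its unshielded colliders $T\to C\leftrightarrow X_j$, $T\to D\leftrightarrow R$ and $T\to X_l\leftarrow R$ give $PossAn(T)=\{T\}$. So all $(n-w+1)2^{w-4}$ of these tests must be made on $M$.

**Part 2.** Let $n=2N+4$. The DAG $M$ has the edge $T\to C$ and, for $i\le N$,
$$T\to D_i\leftarrow R,\qquad C\to E_i\leftarrow R,\qquad D_i\to X\leftarrow E_i.$$
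As in part 1, $\mathbf A=\{T,C\}$, and here $w=3$.

Obtain $M'$ by replacing each $E_i\to X$ with $E_i\leftrightarrow X$ and adding $C\leftrightarrow X$. This graph is ancestral. It is maximal, because it is a DAG away from the childless node $X$, and $\{D_1,\dots,D_N\}$ separates $X$ from $T$ and from $R$. The unshielded colliders $T\to C\leftrightarrow X$ and $T\to D_i\leftarrow R$ give $PossAn(T)=\{T\}$ in $M'$.

The graphs agree on all tests that do not involve $X$. Consider a test that involves $X$, with $|\mathbf Z|<N$. Some $D_i$ and some $E_l$ lie outside $\mathbf Z$. So in both graphs, every node other than $X$ is adjacent to $X$ or is a parent of a parent of $X$ that lies outside $\mathbf Z$.

If $X$ is an endpoint, this gives an m-connecting path. If $X\in\mathbf Z$, the neighbors of $X$ in the anterior set form a clique of the augmented graph, and both endpoints reach this clique while avoiding $\mathbf Z$. In either case both graphs report dependence. A test of order at least $N=n/2-2$ is therefore required.

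**Part 3.** Let $M$ have the edges $T\to C$ and $T\to X_i\leftarrow C$ for $i\le n-2$. It has no unshielded collider, so $P$ has no arrowheads. Hence $\mathbf A=\mathbf V$, $w=3$ and $b=n$.

For $\mathbf Y\subseteq\{X_1,\dots,X_{n-2}\}$, obtain $M_{\mathbf Y}$ by deleting $T\to C$ and making both edges at each $X_i\in\mathbf Y$ undirected. This graph is ancestral. In both graphs, $\mathbf Z$ separates two nodes $X_i,X_l$ exactly when $T,C\in\mathbf Z$. In $M_{\mathbf Y}$, it separates $T$ and $C$ exactly when $\mathbf Z=\mathbf Y$.

So $M_{\mathbf Y}$ is a MAG that disagrees with $M$ only on the test $T\perp C\mid\mathbf Y$. The output for $M$ has an edge between $T$ and $C$, and the output for $M_{\mathbf Y}$ does not. All $2^{n-2}$ of these tests must be made on $M$. ∎
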